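# Unified Brewster–Zidek and Sharper Truncated Improvements in Estimation of a Normal Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the least squares estimator can be used to estimate the covariance matrix of a normal multivariate regression model with dimension $p$, $n$ residual degrees of freedom and $m$ regressors. For all $n$, $p$ and $m$, a matrix version of the Brewster–Zidek estimator is shown to dominate the best multiple of the residual matrix under the intrinsic and the Stein losses. It is generalized Bayes when $n\ge p$. We also sharpen the key inequality of Tsukuma and Kubokawa and obtain two new truncation rules. The first improves on their truncated Stein type estimator whenever $\min(n,p)\ge2$. The second needs equivariance only under scalar multiplication, and it improves on the James–Stein and Dey–Srinivasan type estimators for all $n$, $p$ and $m$.

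*AMS 2020 subject classifications:* Primary 62H12, 62C15; Secondary 62C10.

*Key words and phrases:* generalized Bayes estimator, high dimension, hypergeometric function, inadmissibility, Stein loss, truncation.

## 1 Introduction

Stein (1964) found that the usual estimator of a normal variance is improved by a truncation based on the sample mean. Brewster and Zidek (1974) obtained a smooth, generalized Bayes improvement, and Kubokawa (1994) derived both results from one argument. For a covariance matrix, truncation has been developed by Sinha and Ghosh (1987), Perron (1990), Kubokawa and Srivastava (2003) and Kubokawa and Tsai (2006). Much less is known about generalized Bayes improvements.

We work with the canonical form of the regression model. Let $X$ and $Y$ be $m\times p$ and $n\times p$ matrices with independent rows
$$
X_i\sim\mathcal N_p(\theta_i,\Sigma),\qquad Y_j\sim\mathcal N_p(0,\Sigma),\tag{1.1}
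$$
where $\Theta=(\theta_1,\dots,\theta_m)^t$ and $\Sigma>0$ are unknown. Put $V=Y^tY$, $q=n\wedge p$ and $r=n\vee p$. All estimators considered are nonnegative definite and have the same column space as $V$. They are evaluated by the intrinsic loss and the Stein loss,
$$
\begin{aligned}
L_V&=\operatorname{tr}[\Sigma^{-1}\widehat\Sigma V^+\widehat\Sigma]-2\operatorname{tr}[\widehat\Sigma V^+]+\operatorname{tr}[\Sigma V^+],\\
L_S&=\operatorname{tr}[\Sigma^{-1}\widehat\Sigma]-\log\pi(\Sigma^{-1}\widehat\Sigma)-q .
\end{aligned}
$$
Here $V^+$ is the Moore–Penrose inverse and $\pi(\cdot)$ is the product of the nonzero eigenvalues (see Tsukuma (2016)). Under either loss the best multiple of $V$ is $V/r$.

Tsukuma and Kubokawa (2014, 2016) proved a truncation theorem for every ordering of $n$, $p$ and $m$. It applies to estimators built from a simultaneous diagonalization of $V$ and the part of $X^tX$ in the column space of $V$. The orthogonally invariant estimator of Dey and Srinivasan (1985) is not of this kind. They proposed a truncated version of it, which performed best in their simulations, and left its dominance open.

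Concerning generalized Bayes estimators, Kubokawa, Honda, Morita and Saleh (1993) applied the Brewster–Zidek method when $m=1$ and $n\ge p$. Yuasa and Kubokawa (2021) gave closed-form generalized Bayes estimators, with conditions for them to dominate $V/n$ when $n\ge p>m$. They report that their method, unbiased estimation of the risk, does not give dominance when $m\ge p$.

We prove the following under both losses.

(1) For all $n$, $p$ and $m$, a matrix Brewster–Zidek estimator dominates $V/r$, and it is generalized Bayes if $n\ge p$ (Theorem 3.4). When $q\ge2$ its risk is strictly smaller at every parameter point. The univariate estimator, in contrast, gains nothing at $\Theta=0$.

(2) The key inequality of Tsukuma and Kubokawa follows from a stronger chain of inequalities (Theorem 3.1). This yields an isotonic truncation, which improves on their truncated Stein type estimator whenever $q\ge2$. When $m<q$ it improves on every rank $q$ estimator in their class (Theorem 3.2 and Corollary 3.1).

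(3) An estimator based on $(V,XVV^+)$ and equivariant under scalar multiplication can be improved if it violates a certain trace inequality with positive probability (Theorem 3.3). This covers the James–Stein and Dey–Srinivasan type estimators for all $n$, $p$ and $m$.

We also show that the truncations proposed earlier for the last two estimators can increase the risk under $L_V$. We do not claim that any of our estimators is admissible, or that the estimator in (1) dominates the James–Stein estimator.

Section 2 puts the two losses in a common form and reduces the case $p>n$ to $n\ge p$. Section 3 contains the key inequalities and the dominance results. Section 4 treats mixed models and the precision matrix.

## 2 A Common Form for the Losses and the Dimensions

### 2.1 The intrinsic and the Stein losses

Let
$$
N=r+m,\qquad \ell=q\wedge m,\qquad \mu=q\vee m,\qquad \nu=N-\mu ,
$$
so that $\mu\ge\ell$ and $\nu\ge\ell$. Almost surely there is a $p\times q$ matrix $Q$, with columns $Q_i$, such that
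$$
V=QQ^t,\qquad VV^+X^tXVV^+=QFQ^t,\qquad F=\operatorname{diag}(f_1,\dots,f_q),\tag{2.1}
$$
where $f_1>\dots>f_\ell>0$ and $f_i=0$ for $i>\ell$. The matrix $Q$ is unique up to signs of columns and an orthogonal transformation of the last $q-\ell$ columns. We choose these uniformly at random; no estimator below depends on the choice. Write
$$
f=(f_1,\dots,f_\ell),\qquad S=Q(I+F)Q^t,\qquad T=Q^t\Sigma^{-1}Q .
$$

Every estimator has the form $\widehat\Sigma=QD^{-1}Q^t$ with $D$ positive definite. Consider the Bregman (1967) divergence
$$
\mathcal D(T,D)=\operatorname{tr}[\chi(T)-\chi(D)-\chi'(D)(T-D)] .\tag{2.2}
$$
We use the same symbol for scalars and for vectors, the latter being identified with diagonal matrices. For $\chi(t)=-\log t$, (2.2) equals $L_S$. For $\chi(t)=1/t$, it differs from $L_V=\operatorname{tr}TD^{-2}-2\operatorname{tr}D^{-1}+\operatorname{tr}\Sigma V^+$ by a term free of $D$. In both cases $\mathcal D(T,D)>0$ unless $T=D$. Direct expansion gives
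$$
\mathcal D(T,D)-\mathcal D(T,D^*)=\mathcal D(D^*,D)+\operatorname{tr}[\{\chi'(D^*)-\chi'(D)\}(T-D^*)].\tag{2.3}
$$

Below, $L$ denotes either loss and $R$ its risk. Terms free of $D$ are discarded when risks are compared. This is necessary for $L_V$ when $|n-p|\le1$, since $E[\operatorname{tr}\Sigma V^+]$ is then infinite. What remains is affine in $T$, and $E[\operatorname{tr}T]=np$. Hence the risk is finite if the eigenvalues of $D$ are bounded away from $0$ and $\infty$, as they are for each particular estimator named below. Theorems 3.2 and 3.3 concern conditional expected losses and need no such bound. They give dominance whenever the risks are finite.

### 2.2 The high-dimensional case

**Lemma 2.1** *Let $p>n$. Let $H$ be a $p\times n$ orthonormal basis of the column space $\mathcal H$ of $V$, chosen as a function of $\mathcal H$, and put $\Omega=(H^t\Sigma^{-1}H)^{-1}$. Given $\mathcal H$ and $X(I-HH^t)$, the matrices $H^tVH$ and $XH$ are independent, $H^tVH\sim\mathcal W_n(p,\Omega)$, and the rows of $XH$ are independent and normal with covariance $\Omega$. If $\Theta\ne0$, the conditional mean of $XH$ is nonzero with positive probability.*

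**Proof.** First let $\Sigma=I$. By orthogonal invariance, the law of $H^tVH$ given $\mathcal H$ is orthogonally invariant, and its eigenvalues are independent of $\mathcal H$. They are the eigenvalues of $YY^t\sim\mathcal W_n(p,I)$, so this law is $\mathcal W_n(p,I)$. For general $\Sigma$ the likelihood ratio is proportional to $\exp\{-\operatorname{tr}(\Omega^{-1}-I)H^tVH/2\}$, which turns the law into $\mathcal W_n(p,\Omega)$.

Since $X$ is independent of $Y$, the assertions on $XH$ follow from the conditional normal distribution. Given $\mathcal H$, the conditional mean averages to $\Theta H$, which is almost surely nonzero if $\Theta\ne0$. □

The conditional model is (1.1) with $n$ and $p$ interchanged. It has the same $q$, $r$, $F$, $T$ and $D$. Therefore it suffices to prove our inequalities for $n\ge p$; the case $p>n$ follows by averaging.

## 3 Dominance Results for the Covariance Matrix

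### 3.1 Notation and preliminaries

For $i\le\ell$ put
$$
b_i=\{f_i/(1+f_i)\}^{1/2},\qquad e_i=N/(1+f_i),\qquad \partial_i=\partial/\partial f_i .
$$
For positive functions $d_1(f),\dots,d_q(f)$ with $d_{\ell+1}=\dots=d_q$, define
$$
\widehat\Sigma(d)=Q\operatorname{diag}(1/d_1,\dots,1/d_q)Q^t .\tag{3.1}
$$
The risk of (3.1) involves $T$ only through
$$
t_i=t_i(f)=E[T_{ii}\mid f].
$$

The rank $q$ estimators in the class of Tsukuma and Kubokawa (2014) are those with $d_i=r$ for $i>\ell$. Their key inequality amounts to $t_i\ge e_i$ for $i\le\ell$, and their truncation replaces $d_i$ by $\max(d_i,e_i)$ for $i\le \ell$. Their Stein type estimator has $d_i=r-q+2i-1$ for $i\le\ell$. We denote its truncation by $\widehat\Sigma^{STTR}$.

Two standard estimators lie outside (3.1) in general. Let $u_i$ be the columns of the $p\times q$ lower triangular factor $U$ in $V=UU^t$. Let $l_1>\dots>l_q$ be the positive eigenvalues of $V$, with unit eigenvectors $h_i$. The James–Stein (1961) and Dey–Srinivasan type estimators are
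$$
\widehat\Sigma^{JS}=\sum_{i=1}^q\frac{u_iu_i^t}{n+p+1-2i},\qquad
\widehat\Sigma^{DS}=\sum_{i=1}^q\frac{l_ih_ih_i^t}{n+p+1-2i}.
$$

We shall twice use the following elementary fact: the partial derivatives of a symmetric convex function are ordered in the same way as its arguments.

### 3.2 Key inequalities

Define the closed convex set
$$
\mathcal K(f)=\Big\{x\in\mathbb R^q:\ \frac{(1+f_1)x_1-N}{b_1}\ge\dots\ge\frac{(1+f_\ell)x_\ell-N}{b_\ell}\ge0,\quad x_i=N\ \ (i>\ell)\Big\}.
$$
Let $\mathcal I$ be the $\sigma$-field of events that are determined by $(V,XVV^+)$ and are invariant under $(V,X)\mapsto(c^2V,cX)$ for all $c\ne0$.

**Theorem 3.1** *The following hold for all $n$, $p$, $m$, $\Theta$ and $\Sigma$.*

(i) *$(t_1,\dots,t_q)\in\mathcal K(f)$. If $n\ge p$ and $\Theta\ne0$, then $t_i>e_i$ for $i\le\ell$.*

(ii) *$E[\operatorname{tr}\Sigma^{-1}S\mid\mathcal I]\ge Nq$.*

**Proof.** By Lemma 2.1 we may take $n\ge p$, so that $S=V+X^tX$.

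(i) Put $g_i=(1+f_i)^{1/2}Q_i$ and $\Gamma=(g_1,\dots,g_q)$. By (2.1), $S=\Gamma\Gamma^t$ and $X=\sum_{i\le\ell}b_iv_ig_i^t$, where $v=(v_1,\dots,v_\ell)$ is orthonormal in $\mathbb R^m$.

Suppose first that $\Theta=0$. Then $S\sim\mathcal W_q(N,\Sigma)$ is independent of $XS^{-1/2}$, which is a block of a uniformly distributed $N\times q$ matrix with orthonormal columns. The law of this block is invariant under left and right orthogonal multiplication. Its singular values $b$ and its singular frames $v$ and $S^{-1/2}\Gamma$ are therefore independent, and both frames are uniform. Hence $f$, $v$ and $\Gamma$ are independent, and $\Gamma$ has density proportional to
$$
|\det\Gamma|^{N-q}\exp\Big(-\frac12\sum_{i=1}^qg_i^t\Sigma^{-1}g_i\Big).
$$

For general $\Theta$, the likelihood ratio is proportional to $\exp(\sum_{i\le\ell}b_i\zeta_i)$, where $\zeta_i=v_i^t\Theta\Sigma^{-1}g_i$. Let $M(b)$ be the expectation of this exponential over the null law of $(v,\Gamma)$. Substitute $cg_i$ for $g_i$ in the integral defining $M$, and differentiate at $c=1$. This gives $t_i=N$ for $i>\ell$, and
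$$
(1+f_i)t_i=E[g_i^t\Sigma^{-1}g_i\mid f]=N+b_i\frac{\partial\log M}{\partial b_i}\qquad(i\le\ell).\tag{3.2}
$$
The null law of $(\zeta_1,\dots,\zeta_\ell)$ is invariant under permutations and sign changes. Thus the convex function $\log M$ is symmetric and even in each argument. Its partial derivatives at $b_1>\dots>b_\ell>0$ are consequently ordered and nonnegative. If $\Theta\neq0$, each $\zeta_i$ is nondegenerate, so $\log M$ is strictly convex in $b_i$ and the derivatives are positive.

(ii) Condition on the line through the origin of $\mathbb R^{Nq}$ that contains $(X,Y)$. The signed coordinate $\rho$ on this line has density proportional to $|\rho|^{Nq-1}\exp(-a\rho^2/2+a'\rho)$, where $a\rho^2=\operatorname{tr}\Sigma^{-1}S$. Integration by parts gives $E[a\rho^2]=Nq+a'E[\rho]$, and $E[\rho]$ has the sign of $a'$. Events in $\mathcal I$ depend only on the line, so (ii) follows. □

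The same calculation yields a form of the Stein–Haff identity, equivalent to (3.10) of Tsukuma and Kubokawa (2014).

**Lemma 3.1** *Let $n\ge p$. Let $\phi_1,\dots,\phi_\ell$ be continuously differentiable functions of $f$ such that $\phi_i$ and $f_i\partial_i\phi_i$ are bounded. Then*
$$
E\sum_{i\le\ell}\phi_i(t_i-\nu)=-E\Big[2\sum_{i\le\ell}f_i\partial_i\phi_i+\sum_{i<j\le\ell}\frac{f_i+f_j}{f_i-f_j}(\phi_i-\phi_j)\Big].
$$

**Proof.** Multiply the null density of the roots (Muirhead (1982, Section 10.4)) by $M(b)$. The variables $x_i=\log f_i$ then have density
$$
h\propto M(b)\prod_if_i^{(\mu-\ell+1)/2}(1+f_i)^{-N/2}\prod_{i<j}(f_i-f_j)
$$
on $x_1>\dots>x_\ell$. By (3.2),
$$
2\frac{\partial\log h}{\partial x_i}=t_i-\nu+\sum_{j\ne i}\frac{f_i+f_j}{f_i-f_j}.
$$
The function $M$ and its gradient are bounded on $[0,1]^\ell$. Since $\mu,\nu\ge\ell$, expanding the last product in $h$ shows that $h$ and its gradient decay exponentially in $|x|$. Also $h$ vanishes where two coordinates coincide. Thus $\phi_i\,\partial h/\partial x_i$ can be integrated by parts without boundary terms. Summing over $i$ proves the lemma. □

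### 3.3 Two truncation methods

The first method enforces all the constraints in Theorem 3.1(i). Order-preserving modifications were used by Sheena and Takemura (1992) for one Wishart matrix and by Srivastava and Kubokawa (1999) for variance components. For $m=1$ and $n\ge p$, see also Perron (1990).

**Theorem 3.2** *For an estimator (3.1), let $d^*(f)$ minimize $\mathcal D(x,d(f))$ over $x\in\mathcal K(f)$. Then, for all $n$, $p$ and $m$ and either loss,*
$$
E[L(\widehat\Sigma(d))-L(\widehat\Sigma(d^*))\mid f]\ge\mathcal D(d^*,d).
$$
*The right side is positive whenever $d(f)\notin\mathcal K(f)$.*

**Proof.** The set $\mathcal K(f)$ is closed, convex and contained in the positive orthant. The objective is strictly convex and coercive. So $d^*$ exists, is unique, and satisfies
$$
\sum_i\{\chi'(d_i^*)-\chi'(d_i)\}(x_i-d_i^*)\ge0\qquad(x\in\mathcal K(f)).
$$
By Theorem 3.1(i) we may put $x_i=t_i$. Now take conditional expectations in (2.3). □

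Since $(N,\dots,N)\in\mathcal K(f)$, the minimum is bounded when $d$ is bounded away from $0$ and $\infty$. In that case $d^*$ is also bounded away from $0$ and $\infty$.

**Corollary 3.1** *If $q\ge2$, the rule of Theorem 3.2 applied to $\widehat\Sigma^{STTR}$ lowers its risk at every parameter point. If $m<q$, it lowers the conditional expected loss of every estimator (3.1) with $d_q=r$ by at least $(q-m)\mathcal D(N,r)$. For $L_V$ this amount is $(q-m)m^2/(Nr^2)$.*

**Proof.** If $m<q$, the last $q-m$ coordinates change from $r$ to $N$. If $m\ge q\ge2$, take $f_1$ and $f_2$ large and close together. Then $\widehat\Sigma^{STTR}$ has $d_2=d_1+2$, and the first inequality defining $\mathcal K(f)$ fails. This event has positive probability. □

The second method applies to any estimator $\widehat\Sigma=QD^{-1}Q^t$ that is a function of $(V,XVV^+)$ and satisfies
$$
\widehat\Sigma(c^2V,cX)=c^2\,\widehat\Sigma(V,X)\qquad(c\ne0).\tag{3.3}
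$$
The matrix $D$ need not be diagonal. Define $D_\lambda$ by $\chi'(D_\lambda)=\chi'(D)+\lambda(I+F)$, that is,
$$
D_\lambda=\{D^{-2}-\lambda(I+F)\}^{-1/2}\ \text{ for }L_V,\qquad
D_\lambda=\{D^{-1}-\lambda(I+F)\}^{-1}\ \text{ for }L_S .
$$
As $\lambda$ increases from $0$ to the first value at which the matrix in braces is singular, $\operatorname{tr}D_\lambda(I+F)$ varies continuously and tends to infinity. Let $\lambda$ be the smallest nonnegative value with $\operatorname{tr}D_\lambda(I+F)\ge Nq$, and put $\widehat\Sigma^*=QD_\lambda^{-1}Q^t$. Under the Stein loss, $\widehat\Sigma^*=\widehat\Sigma-\lambda S$.

**Theorem 3.3** *Let $\widehat\Sigma$ be a function of $(V,XVV^+)$ satisfying (3.3). Then, for all $n$, $p$ and $m$ and either loss,*
$$
E[L(\widehat\Sigma)-L(\widehat\Sigma^*)\mid\mathcal I]\ge\mathcal D(D_\lambda,D).
$$
*The right side is positive exactly when $\operatorname{tr}\widehat\Sigma^+S<Nq$.*

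**Proof.** We have $\operatorname{tr}T(I+F)=\operatorname{tr}\Sigma^{-1}S$, and $\operatorname{tr}D_\lambda(I+F)=Nq$ if $\lambda>0$. So by (2.3) the difference of losses is
$$
\mathcal D(D_\lambda,D)+\lambda(\operatorname{tr}\Sigma^{-1}S-Nq).
$$
By (3.3), both $\lambda$ and $\mathcal D(D_\lambda,D)$ are $\mathcal I$-measurable, and Theorem 3.1(ii) gives the inequality. Finally, $\lambda>0$ exactly when $\operatorname{tr}D(I+F)=\operatorname{tr}\widehat\Sigma^+S$ is less than $Nq$. □

**Corollary 3.2** *For all $n$, $p$ and $m$, the rule of Theorem 3.3 lowers the risks of $\widehat\Sigma^{JS}$ and $\widehat\Sigma^{DS}$ at every parameter point.*

**Proof.** Both satisfy (3.3), and both have $\operatorname{tr}\widehat\Sigma^+V=\sum_{i\le q}(n+p+1-2i)=qr$. Hence they are modified on the event $\operatorname{tr}X\widehat\Sigma^+X^t<mq$, which has positive probability. The modified risks are finite, because the smallest eigenvalue of $D$ does not decrease and $\operatorname{tr}D_\lambda\le Nq$ on this event. □

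**Remark 3.1** In their (3.16) and (3.17), Tsukuma and Kubokawa (2014) proposed instead to add $\widehat\Sigma^{STTR}-V/r$ to $\widehat\Sigma^{JS}$ or $\widehat\Sigma^{DS}$. Neither proposal is an improvement in general.

Take the loss $L_V$ with $p=2\le n$, $m=1$, $\Sigma=\operatorname{diag}(1,\varepsilon^2)$ and $\theta_1=(0,\tau)^t$. As $\tau\to\infty$, we have $f_1\to\infty$ and $Q_1Q_1^t=X_1X_1^t/X_1^tV^{-1}X_1\to u_2u_2^t$. So the added term tends to $u_2u_2^t/\{n(n-1)\}$. By the Bartlett decomposition, $\sum c_iu_iu_i^t$ has risk $\sum\{(n+3-2i)c_i^2-2c_i\}$. The addition therefore raises the risk of $\widehat\Sigma^{JS}$ by $1/\{n^2(n-1)\}$ in the limit.

If next $\varepsilon\to0$ with $\Sigma^{-1/2}V\Sigma^{-1/2}$ fixed, then $\Sigma^{-1/2}(l_ih_ih_i^t-u_iu_i^t)\Sigma^{-1/2}\to0$. Thus $\widehat\Sigma^{DS}$ has the same limiting increase. All these estimators are bounded by constant multiples of $V$, so dominated convergence justifies both limits.

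### 3.4 A matrix Brewster–Zidek estimator

For an $\ell\times\ell$ positive definite matrix $W$, let
$$
G(W)=\int_{0<\Lambda<I_\ell}|\Lambda|^{(\mu-\ell-1)/2}\,|I_\ell+\Lambda W|^{-N/2}\,d\Lambda .
$$
This depends only on the eigenvalues of $W$, and we write $G(f)$ for its value at $\operatorname{diag}(f)$. Define $\widehat\Sigma^{BZ}=\widehat\Sigma(d)$ by
$$
d_i=N+2f_i\,\partial_i\log G(f)\quad(i\le\ell),\qquad d_i=N\quad(i>\ell).\tag{3.4}
$$
For $p=1$ this is the Brewster–Zidek estimator for the Stein loss.

For $n\ge p$, consider the following prior. Give $A=\Sigma^{-1}$ and $\Lambda$ the measure $|A|^{-(p+1)/2}|\Lambda|^{-(\ell+1)/2}dA\,d\Lambda$ on $A>0$, $0<\Lambda<I_\ell$, and let
$$
\Theta\mid A,\Lambda\sim
\begin{cases}
\mathcal N_{m\times p}\big(0,(\Lambda^{-1}-I_m)\otimes\Sigma\big),&m<p,\\
\mathcal N_{m\times p}\big(0,I_m\otimes\Sigma^{1/2}(\Lambda^{-1}-I_p)\Sigma^{1/2}\big),&m\ge p.
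\end{cases}\tag{3.5}
$$
For $m<p$ this prior belongs to the hierarchical family of Tsukuma (2009) and Yuasa and Kubokawa (2021). The dominance results of the latter paper concern the members that give closed forms.

**Theorem 3.4** (i) *For all $n$, $p$ and $m$, and under both $L_V$ and $L_S$,*
$$
R(\widehat\Sigma^{BZ})\le R(V/r)\quad\text{for all }(\Theta,\Sigma).
$$
*The inequality is strict if $q\ge2$ or $\Theta\ne0$.*

(ii) *If $n\ge p$, then $\widehat\Sigma^{BZ}$ is generalized Bayes for the prior (3.5) under both losses.*

The proof does not require an unbiased risk estimate to be pointwise negative. Instead, we use a differential equation for $d$ to express part of the risk difference through $t_i-e_i$, whose sign is known. This is in the spirit of Kubokawa (1994) and Hartigan (2004). The remaining part, which is absent when $\ell=1$, factorizes, and its sign is given by (b) and (c) of the next lemma.

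**Lemma 3.2** *Let $d$ be given by (3.4), and put $w_{ij}=(d_j-d_i)/(f_i-f_j)$. For indices at most $\ell$, the following hold.*

(a) *$\nu\le d_i\le N$, and $f_i\partial_id_i$ is bounded. If $\ell=1$, then $d_1>\nu$.*

(b) *$(1+f_i)d_i>(1+f_j)d_j$ for $i<j$.*

(c) *$w_{ij}>0$ for $i\ne j$.*

(d) $\displaystyle 2f_i\partial_id_i=-(d_i-\nu)(d_i-e_i)+\sum_{j\ne i}f_i\frac{e_i}{e_j}w_{ij}$.

**Proof.** Let $A_0\sim\mathcal W_\ell(\nu,I)$ and $C_0\sim\mathcal W_\ell(\mu,I)$ be independent. The matrix $B=A_0^{-1/2}C_0A_0^{-1/2}$ has density proportional to $|B|^{(\mu-\ell-1)/2}|I+B|^{-N/2}$. Substituting $B=W^{1/2}\Lambda W^{1/2}$ gives
$$
|W|^{\mu/2}G(W)\propto P(B<W)=P(C_0<W^{1/2}A_0W^{1/2}).\tag{3.6}
$$
The equality holds because $C_0$ is orthogonally invariant, while $A_0^{1/2}WA_0^{1/2}$ and $W^{1/2}A_0W^{1/2}$ have the same eigenvalues. Writing the last probability as an integral and applying a congruence, we obtain
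$$
\int_{0<C<A}|A|^{\frac{\nu-\ell-1}2}|C|^{\frac{\mu-\ell-1}2}e^{-\operatorname{tr}(W_0A+WC)/2}\,dA\,dC\ \propto\ |W_0|^{-N/2}G(W_0^{-1/2}WW_0^{-1/2}).\tag{3.7}
$$

(a) By (3.6), $d_i-\nu=2f_i\partial_i\log P(B<\operatorname{diag}(f))\ge0$. For $\ell=1$ this is positive, since $B$ has a positive density. Next, $|I+\Lambda\operatorname{diag}(f)|$ is affine in $f_i$ with positive coefficients. Hence $s=f_i\partial_i\log|I+\Lambda\operatorname{diag}(f)|$ lies in $[0,1]$ and satisfies $f_i\partial_is=s(1-s)$. Differentiation under the integral defining $G$ gives the remaining bounds.

(b) Put $y_i=b_i^2$. Then $G(f)=\widetilde G(y)\prod_i(1+f_i)^{-N/2}$, where
$$
\widetilde G(y)=\int_{0<\Lambda<I}|\Lambda|^{(\mu-\ell-1)/2}\big|I-(I-\Lambda)^{1/2}\operatorname{diag}(y)(I-\Lambda)^{1/2}\big|^{-N/2}d\Lambda .
$$
It follows that $(1+f_i)d_i=N+2y_i\,\partial\log\widetilde G/\partial y_i$. The integrand is log-convex in $y$ and has positive partial derivatives, so the same is true of $\widetilde G$. Since $\widetilde G$ is symmetric, the derivatives of $\log\widetilde G$ are ordered as the $y_i$ are. This proves (b).

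(c) Let $A\sim\mathcal W_\ell(\nu,I)$ and $C\sim\mathcal W_\ell(\mu,W^{-1})$ be independent, and let $\bar E_W$ denote expectation given $C<A$. Differentiating (3.7) in $W_0$ at $W_0=I$ and $W=\operatorname{diag}(f)$ shows that $\bar E_W[A]=\operatorname{diag}(d_1,\dots,d_\ell)$. Conjugating $W$ by an orthogonal matrix conjugates $\bar E_W[A]$ by the same matrix. Differentiate the $(i,j)$ entry of this relation along rotations in the $(i,j)$ plane. At $W=\operatorname{diag}(f)$, where $\bar E_W[A_{ij}]=0$, we get
$$
d_i-d_j=-(f_i-f_j)\,\bar E_W[A_{ij}C_{ij}].
$$
So it suffices to show that $E[A_{ij}C_{ij}1_{\{C<A\}}]>0$ for this $W$.

Move the index $i$ to the last position, and write
$$
A=\begin{pmatrix}A_1&A_1\beta\\ \beta^tA_1&\beta^tA_1\beta+\xi\end{pmatrix},\qquad C=(Z,z)^t(Z,z).
$$
Here $(Z,z)$ is a $\mu\times\ell$ matrix with independent centered normal columns, and $z_j$ denotes the column of $Z$ belonging to the index $j$. Condition on $(A_1,\xi,Z)$. Then $\beta\sim\mathcal N(0,A_1^{-1})$ and $z\sim\mathcal N(0,f_i^{-1}I_\mu)$ are independent. Put
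$$
K=ZA_1^{-1}Z^t,\qquad\eta=z-Z\beta,\qquad\Xi=\operatorname{Cov}(\eta)=f_i^{-1}I_\mu+K .
$$
The triangular congruence that takes $A$ to $\operatorname{diag}(A_1,\xi)$ takes $C$ to $(Z,\eta)^t(Z,\eta)$. Hence $C<A$ is equivalent to $K+\eta\eta^t/\xi<I_\mu$, that is, to
$$
K<I_\mu\quad\text{and}\quad\eta^t(I_\mu-K)^{-1}\eta<\xi .\tag{3.8}
$$

The variables $A_{ij}=(A_1\beta)_j$ and $C_{ij}=z_j^tz$ are independent, centered and jointly normal with $\eta$. Their covariances with $\eta$ are $-z_j$ and $z_j/f_i$. Normal regression gives
$$
E[A_{ij}C_{ij}\mid\eta]=f_i^{-1}z_j^t\,\Xi^{-1}(\Xi-\eta\eta^t)\,\Xi^{-1}z_j .
$$
Suppose $K<I_\mu$, and use an eigenbasis of $K$. The coordinates of $\eta$ are then independent, and (3.8) reads $\sum_kc_k\eta_k^2<\xi$ with all $c_k>0$. By sign symmetry, $E[(\Xi-\eta\eta^t)1_{\{C<A\}}]$ is diagonal. Its diagonal entries are positive, because the probability of (3.8) given $\eta_k^2$ is nonincreasing and not constant in $\eta_k^2$. Since $z_j\ne0$ almost surely and $P(K<I_\mu)>0$, (c) follows.

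(d) By the Euler integral (Muirhead (1982, Section 7.4)), $G(f)$ is a constant multiple of the matrix hypergeometric function $\Phi={}_2F_1(a,a';c;\operatorname{diag}(x))$ at $x=-f$, with $a=\mu/2$, $a'=N/2$ and $c=(\mu+\ell+1)/2$. With subscripts denoting partial derivatives, $\Phi$ satisfies, for each $i$,
$$
\begin{aligned}
x_i(1-x_i)\Phi_{ii}&+\Big\{c-\frac{\ell-1}2-\Big(a+a'+1-\frac{\ell-1}2\Big)x_i\Big\}\Phi_i\\
&+\frac12\sum_{j\ne i}\frac{x_i(1-x_i)\Phi_i-x_j(1-x_j)\Phi_j}{x_i-x_j}=aa'\Phi
\end{aligned}
$$
(Muirhead (1982, Section 7.5)). By analyticity this holds at $x=-f$ for all distinct positive $f_i$. Multiply by $4x_i/\Phi$ and use
$$
2x_i\Phi_i/\Phi=d_i-N,\qquad4x_i^2\Phi_{ii}/\Phi=2f_i\partial_id_i+(d_i-N)^2-2(d_i-N).
$$
The result is
$$
(1+f_i)\{2f_i\partial_id_i+(d_i-N)(d_i-\nu)\}+Nf_i(d_i-\nu)-\sum_{j\ne i}f_i(1+f_j)w_{ij}=0 .
$$
Division by $1+f_i$ gives (d). □

**Proof of Theorem 3.4.** (i) By Lemma 2.1 we may assume $n\ge p$; the last assertion of that lemma carries over the strictness for $\Theta\neq0$. Let $d^0$ have first $\ell$ coordinates equal to $\nu$ and the others equal to $N$. Lemma 3.1 with $\phi_i=1$ gives $E\sum_{i\le\ell}t_i=\ell\nu$, and $t_i=N$ for $i>\ell$. Thus (2.3) yields
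$$
R(V/r)-R(\widehat\Sigma(d^0))=\ell\,\mathcal D(\nu,r)+(q-\ell)\,\mathcal D(N,r).\tag{3.9}
$$
This is nonnegative, and positive if $m<q$. It remains to study
$$
\Delta=R(\widehat\Sigma^{BZ})-R(\widehat\Sigma(d^0))=E\sum_{i\le\ell}\int_\nu^{d_i}\chi''(s)(s-t_i)\,ds .\tag{3.10}
$$
For $\gamma\ge0$, let $\Delta_\gamma$ be the right side of (3.10) with $\chi(s)=1/(s+\gamma)$. For $L_V$ we have $\Delta=\Delta_0$. For $L_S$ we have $\Delta=\int_0^\infty\Delta_\gamma\,d\gamma$, by $s^{-2}=\int_0^\infty2(s+\gamma)^{-3}d\gamma$ and Fubini's theorem.

Put $\phi_i=1/(d_i+\gamma)$ and $\phi_0=1/(\nu+\gamma)$. The $i$-th integral in $\Delta_\gamma$ equals
$$
(\phi_i-\phi_0)\{\phi_i(t_i-d_i)+\phi_0(t_i-\nu)\}
=\phi_0\{-\phi_i^2(d_i-\nu)(t_i-d_i)+(\phi_i-\phi_0)(t_i-\nu)\}.
$$
By Lemma 3.2(a), Lemma 3.1 applies to the functions $\phi_i-\phi_0$. Together with Lemma 3.2(d), it gives
$$
\begin{aligned}
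E\sum_i(\phi_i-\phi_0)(t_i-\nu)={}&-E\sum_i\phi_i^2(d_i-\nu)(d_i-e_i)\\
&+E\sum_{i<j}w_{ij}\Big\{f_i\frac{e_i}{e_j}\phi_i^2+f_j\frac{e_j}{e_i}\phi_j^2-(f_i+f_j)\phi_i\phi_j\Big\}.
\end{aligned}
$$
Factorizing the expression in braces, we arrive at the exact formula
$$
\begin{aligned}
-(\nu+\gamma)\Delta_\gamma={}&E\sum_{i\le\ell}\phi_i^2(d_i-\nu)(t_i-e_i)\\
&+E\sum_{i<j\le\ell}\frac{w_{ij}}{e_ie_j}\,(e_j\phi_j-e_i\phi_i)\,(f_ie_i\phi_i-f_je_j\phi_j).
\end{aligned}\tag{3.11}
$$

The first sum is nonnegative by Lemma 3.2(a) and Theorem 3.1(i). In the second sum, every factor is positive:

- $w_{ij}>0$ by Lemma 3.2(c);
- $e_j\phi_j>e_i\phi_i$, because $(1+f_i)(d_i+\gamma)>(1+f_j)(d_j+\gamma)$ by Lemma 3.2(b);
- $f_ie_i\phi_i>f_je_j\phi_j$, because $f_ie_i>f_je_j$ and, by Lemma 3.2(c), $\phi_i>\phi_j$.

Hence $\Delta_\gamma\le0$ for all $\gamma$, strictly if $\ell\ge2$. If $\ell=1$ and $\Theta\ne0$, the first sum is positive. If $\ell=1$ and $q\ge2$, then $m<q$ and (3.9) is positive. This proves (i).

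(ii) Integrate out $\Theta$. If $m<p$, integrating over $A$ shows that the marginal density of $(X,Y)$ is proportional to
$$
\int_{0<\Lambda<I_m}|\Lambda|^{(p-m-1)/2}|V+X^t\Lambda X|^{-N/2}d\Lambda=|V|^{-N/2}G(f).
$$
If $m\ge p$, the rows of $X$ have precision $C=A^{1/2}\Lambda A^{1/2}$, and $|\Lambda|^{-(p+1)/2}d\Lambda=|C|^{-(p+1)/2}dC$. By (3.7) the marginal density is again proportional to $|V|^{-N/2}G(f)$.

The likelihood contains $V$ only through $\exp(-\operatorname{tr}AV/2)$. Replace $V$ by $Q(I+\varepsilon J)Q^t$, with $J$ symmetric and $X$ fixed. At $\varepsilon=0$, the derivatives of $\log|V|$ and $f_i$ are $\operatorname{tr}J$ and $-f_iJ_{ii}$. Differentiating the logarithm of the marginal density therefore gives
$$
E[\operatorname{tr}TJ\mid X,Y]=\sum_{i=1}^qd_iJ_{ii}.
$$
So the posterior mean of $T$ is $\operatorname{diag}(d)$. By (2.3), $D=\operatorname{diag}(d)$ minimizes the posterior expected loss. □

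For $p>n$, the estimator $\widehat\Sigma^{BZ}$ is generalized Bayes in the conditional model of Lemma 2.1. We make no such claim for the full model.

## 4 Extensions

### 4.1 The within component in linear mixed models

Let the $\theta_i$ in (1.1) be independent $\mathcal N_p(0,\Sigma_A)$ vectors, with $\Sigma_A\ge0$ unknown. As Tsukuma and Kubokawa (2014) observed, the risk in this model is an average over $\Theta$ of the risk in (1.1). Hence the improvements of Section 3 remain valid for all $n$, $p$ and $m$. In particular, $\widehat\Sigma^{BZ}$ dominates $V/r$, with strictly smaller risk if $q\ge2$ or $\Sigma_A\ne0$.

When $n\wedge m\ge p$, the proof of Theorem 3.4(ii), with $C=(\Sigma+\Sigma_A)^{-1}$, shows that $\widehat\Sigma^{BZ}$ is generalized Bayes for the prior
$$
|\Sigma|^{-(p+1)/2}\,|\Sigma+\Sigma_A|^{-(p+1)/2}\,d\Sigma\,d\Sigma_A,\qquad\Sigma>0,\ \Sigma_A>0 .
$$

### 4.2 The precision matrix

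Estimate $\Sigma^{-1}$ by $\delta=\widehat\Sigma^+$ under the loss $\operatorname{tr}[\{(\delta-\Sigma^{-1})V\}^2]$ used by Tsukuma and Kubokawa (2014). Since $Q^t\delta Q=D$, this loss equals $\operatorname{tr}(D-T)^2$, which is (2.2) with $\chi(t)=t^2$. Theorems 3.2 and 3.3 hold with the same proofs, where now $D_\lambda=D+\lambda(I+F)/2$.

**Proposition 4.1** *Under this loss, for all $n$, $p$ and $m$, the estimator $(\widehat\Sigma^{BZ})^+$ dominates $rV^+$, with strictly smaller risk if $q\ge2$ or $\Theta\ne0$. It is generalized Bayes for the prior (3.5) if $n\ge p$.*

**Proof.** By Lemma 2.1 we may take $n\ge p$. Formulas (3.9) and (3.10) and the Bayes argument are unchanged. Since $2\gamma^3/(s+\gamma)^3\to2$ boundedly, $\Delta=\lim_{\gamma\to\infty}\gamma^3\Delta_\gamma$. Fatou's lemma applied to (3.11) gives
$$
-\Delta\ge E\sum_{i\le\ell}(d_i-\nu)(t_i-e_i)+E\sum_{i<j\le\ell}\frac{w_{ij}}{e_ie_j}(e_j-e_i)(f_ie_i-f_je_j).
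$$
The signs and the cases of strict inequality are as in the proof of Theorem 3.4. □

## References

[1] Bregman, L.M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.*, **7**, 200–217.

[2] Brewster, J.F. and Zidek, J.V. (1974). Improving on equivariant estimators. *Ann. Statist.*, **2**, 21–38.

[3] Dey, D.K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. *Ann. Statist.*, **13**, 1581–1591.

[4] Hartigan, J.A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.*, **67**, 285–288.

[5] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 361–380.

[6] Kubokawa, T. (1994). A unified approach to improving equivariant estimators. *Ann. Statist.*, **22**, 290–299.

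[7] Kubokawa, T., Honda, T., Morita, K. and Saleh, A.K.Md.E. (1993). Estimating a covariance matrix of a normal distribution with unknown mean. *J. Japan Statist. Soc.*, **23**, 131–144.

[8] Kubokawa, T. and Srivastava, M.S. (2003). Estimating the covariance matrix: a new approach. *J. Multivariate Anal.*, **86**, 28–47.

[9] Kubokawa, T. and Tsai, M.-T. (2006). Estimation of covariance matrices in fixed and mixed effects linear models. *J. Multivariate Anal.*, **97**, 2242–2261.

[10] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

[11] Perron, F. (1990). Equivariant estimators of the covariance matrix. *Canadian J. Statist.*, **18**, 179–182.

[12] Sheena, Y. and Takemura, A. (1992). Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. *J. Multivariate Anal.*, **41**, 117–131.

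[13] Sinha, B.K. and Ghosh, M. (1987). Inadmissibility of the best equivariant estimators of the variance-covariance matrix, the precision matrix, and the generalized variance under entropy loss. *Statist. Decisions*, **5**, 201–227.

[14] Srivastava, M.S. and Kubokawa, T. (1999). Improved nonnegative estimation of multivariate components of variance. *Ann. Statist.*, **27**, 2008–2032.

[15] Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.*, **16**, 155–160.

[16] Tsukuma, H. (2009). Generalized Bayes minimax estimation of the normal mean matrix with unknown covariance matrix. *J. Multivariate Anal.*, **100**, 2296–2304.

[17] Tsukuma, H. (2016). Estimation of a high-dimensional covariance matrix with the Stein loss. *J. Multivariate Anal.*, **148**, 1–17.

[18] Tsukuma, H. and Kubokawa, T. (2014, 2016). Unified improvements in estimation of a normal covariance matrix in high and low dimensions. Discussion Paper CIRJE-F-937, University of Tokyo (2014); *J. Multivariate Anal.*, **143** (2016), 233–248. Equation numbers refer to the 2014 version.

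[19] Yuasa, R. and Kubokawa, T. (2021). Generalized Bayes estimators with closed forms for the normal mean and covariance matrices. arXiv:2108.06041.
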